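\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}

\title{A Competitor's Own Returns Certify the Greedy Policy\\
Under Dense Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial observability, an agent that maximizes only its next reward can
be far from optimal. Malegaonkar, Patil and Christensen showed that the greedy
policy of a reward machine is optimal when the reward is both
\emph{structurally} and \emph{potentially} dense. Their proof passes to a
finite Markov decision process and quotes its optimality theory. We prove the
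same theorem directly from the definitions. Given a competing policy, we assign
to each pair of machine state and observation the supremum of the competitor's
returns from the histories that end in that pair. One chain of inequalities
shows that acting greedily for this potential is at least as good as the
competitor, and potential density finishes the proof. The argument uses no
optimal value function, no Bellman optimality equation, no fixed-point theorem
and no prior reduction to stationary policies.
\end{abstract}

\section{Introduction}

A policy in a partially observable environment may use everything it has seen
and may plan arbitrarily far ahead. The greedy policy of a reward machine
remembers only the machine state and looks one step ahead. The main theorem of
\citet[Theorem~1]{mpc} says that nothing is lost by this when the reward is
dense in two senses. Structural density forces the machine to predict what
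happens next. Potential density says that no potential-based shaping
\citep{ng} raises the return of the greedy policy.

The hypothesis compares the greedy policy only with its shaped variants, whereas
the conclusion compares it with all history-dependent policies. The original
proof bridges this gap by building a finite Markov decision process (MDP),
shaping with its optimal value function $V^\star$, and quoting three facts:
$V^\star$ satisfies the Bellman optimality equations; history-dependent policies
do no better than stationary ones; and every policy greedy for $V^\star$ is
optimal. These facts carry the difficulty. Are they needed? Potential density
quantifies over every potential, so we may answer each competitor with a
different one, and the competitor itself supplies a potential that works.

This note offers two things:
\begin{itemize}
\item \textbf{A potential that requires no optimization over policies.} It is
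read off from the returns of one arbitrary policy, and it does not have to solve
any equation.
\item \textbf{A self-contained proof of the full theorem by one estimate.} The
competitor may be randomized and history-dependent. Apart from boundedness, the
only fact used about returns is that a return is the first reward plus the
discounted remainder.
\end{itemize}

The ingredients have precedents. Acting greedily for the statewise maximum of
several policies' values improves on all of them: this is parallel rollout
\citep{chang} and max-aggregation \citep{cheng}, and it is related to
generalized policy improvement \citep{barreto}. Our potential applies that idea
to the infinitely many continuations of a single policy. Bounding a supremum
over histories by $\gamma$ times itself is a standard device, used by
\citet[Theorems~1 and~2]{hutter} for aggregated histories.
\citet[Chapter~1]{ajks} prove that stationary policies suffice in an MDP by a
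one-sided argument with the supremum over all policies. \citet{icarte} transfer
optimal policies from a perfect reward machine to the environment through the
belief MDP. Our contribution is the combination, which lets the theorem be proved
without first solving an optimal control problem.

We first fix notation for histories and reward machines. We then state the
theorem, explain the argument, and compare it with the existing routes. The
appendix contains the complete proof.

\section{Background}

\subsection{POMDPs and Histories}

A partially observable Markov decision process (POMDP)
$\M=\langle S,A,O,p,\omega,r,\gamma,\mu\rangle$ has finite sets of states,
actions and observations, and a discount $\gamma\in[0,1)$. It evolves by
$s_0\sim\mu$, $o_t\sim\omega(\cdot\mid s_t)$ and
$s_{t+1}\sim p(\cdot\mid s_t,a_t)$. The reward $r_t$ may depend on the whole
trace of states and actions. A \emph{policy} $\rho$ assigns a distribution
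$\rho(\cdot\mid h)$ on $A$ to each observation history
$h=(o_0,a_0,\dots,o_t)$. Its return is
$J(\rho)=\E^\rho\big[\sum_{t\ge0}\gamma^t r_t\big]$.

Let $\pi_0$ choose actions uniformly, and let $H$ be the set of histories with
positive probability under $\pi_0$. It contains every history that any policy can
produce. For $h\in H$, the law $\Pr(o'\mid h,a)$ of the next observation does not
involve the policy, whose factors cancel in Bayes' rule. The extended history
$hao'$ lies in $H$ exactly when $\Pr(o'\mid h,a)>0$.

\subsection{Reward Machines}

A POMDP with a reward machine (POMDPRM) $\T$ keeps the dynamics of $\M$ and
computes rewards with a finite automaton, the reward machine (RM). Its data are
finite sets $U$ and $P$, an initial state $u_0\in U$, a labelling
$L:O\times A\times O\to2^P$, and maps $\delta_u:U\times2^P\to U$ and
$\delta_r:U\times2^P\to\Real$. With $\sigma_t=L(o_t,a_t,o_{t+1})$, the machine
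states and machine rewards are
\[
x_0=u_0,\qquad x_{t+1}=\delta_u(x_t,\sigma_t),\qquad
\tilde r_t=\delta_r(x_t,\sigma_t).
\]
The history $h_t$ therefore determines its \emph{pair}
$y(h_t)=(x_t,o_t)\in U\times O$.

We say that $\T$ \emph{encodes} $\M$ if
$J(\rho)=\E^\rho\big[\sum_{t\ge0}\gamma^t\tilde r_t\big]$ for every policy
$\rho$. It is \emph{perfect} \citep{icarte} if the law of $(o_{t+1},r_t)$ given
$(h_t,a_t)$ is a function of $(y(h_t),a_t)$ alone.

\section{Reward Density \& Greedy Policies}

The following definitions are those of \citet{mpc}, in shorter notation.

\begin{definition}[Structural density]
The reward $r$ is \emph{structurally dense} if some POMDPRM encodes $\M$ and
every POMDPRM that encodes $\M$ is perfect.
\end{definition}

Greedy policies predict the next observation with the \emph{reference kernel}
$\Pr_{\pi_0}(o'\mid y,a)$. This is the average of $\Pr(o'\mid h,a)$ over the
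histories $h\in H$ with pair $y$, where a history with $t$ actions has weight
proportional to $\gamma^t\Pr^{\pi_0}(h)$. If the total weight is zero, the kernel
is uniform.

\begin{definition}[Greedy policies]
For a potential $\phi:U\times O\to\Real$ and a pair $y=(u,o)$, put
\[
q^\phi(y,a)=\sum_{o'}\Pr\nolimits_{\pi_0}(o'\mid y,a)
\Big[\delta_r(u,\sigma)+\gamma\,\phi\big(\delta_u(u,\sigma),o'\big)-\phi(y)\Big],
\qquad \sigma=L(o,a,o').
\]
After history $h$, the policy $\pi^\phi$ chooses uniformly among the maximizers
of $q^\phi(y(h),\cdot)$. The \emph{greedy RM policy} $\pi$ is the case $\phi=0$.
\end{definition}

\begin{definition}[Potential density]
Let $\T$ encode $\M$. The reward $r$ is \emph{potentially dense} with respect to
$\T$ if $J(\pi^\phi)\le J(\pi)$ for every potential $\phi$.
\end{definition}

\begin{theorem}[Greedy optimality; \citealp{mpc}]
\label{thm:main}
Let $\T$ encode $\M$, and let $r$ be structurally dense and potentially dense
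with respect to $\T$. Then the greedy RM policy $\pi$ satisfies
$J(\rho)\le J(\pi)$ for every observation-history policy $\rho$.
\end{theorem}

Given $\rho$, let $\phi(y)$ be the supremum of its expected future machine
returns over the histories with pair $y$. Let $D$ be the worst shortfall of
$\pi^\phi$ below $\phi$. With the future valued by $\phi$, the greedy action at
$y$ is worth at least what $\rho$ earns from any history with that pair, hence at
least $\phi(y)$. Any shortfall must therefore come from the next step, where it
is discounted. This gives $D\le\gamma D$, so there is no shortfall, and
$J(\rho)\le J(\pi^\phi)\le J(\pi)$. Appendix~\ref{app:proofs} writes this out.

\section{Discussion}

\paragraph{Comparison with Existing Routes.}
The original proof is the only earlier proof of Theorem~\ref{thm:main} that we
know. To make it self-contained, one must add a proof of the MDP facts it quotes.
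The usual one \citep{blackwell,puterman,grandclement} has three stages: show that
the Bellman optimality operator is a contraction, obtain its fixed point, and
verify that this fixed point bounds every policy and is attained by the greedy
ones. Our whole argument is one estimate, comparable in size to the first stage
alone. \citet[Theorem~2]{hutter} works directly on histories, but starts from the
optimality equations for both the histories and the aggregated MDP.

The argument of \citet{ajks} comes closest, since it also avoids fixed points. It
takes place in an MDP, which here would first have to be built and matched with
$\M$. It defines $V^\star$ as a supremum over all policies, shifts policies in
time to show that the best continuation after a transition equals $V^\star$ at
the new state, and then iterates a one-step inequality. We keep only the one-step
inequality. Our supremum ranges over histories, so it bounds every continuation
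of the competitor by definition. We never need to show that the value of any
policy depends on the pair alone.

\paragraph{What the Proof Uses.}
Structural density serves only to make the pair predict the next observation, and
any tie-breaking rule works. Potential density enters in the final inequality.
Up to that point, the proof shows that every policy is dominated by some
$\pi^\phi$. There are finitely many policies $\pi^\phi$, so the best of them is
optimal. The existence of a stationary optimal policy, which the original proof
quotes, is thus a consequence of ours.

\paragraph{Limitations.}
The theorem is not new, and the simplification is in the route to it. Our
potential is a supremum over infinitely many histories, so the proof yields no
algorithm, whereas the contraction route also yields value iteration. Like the
original, the argument needs $\gamma<1$ and says nothing about learning dynamics.

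\section{Conclusion}

Greedy optimality under dense rewards can be checked against one competitor at a
time. The competitor's own returns define a potential whose greedy policy does at
least as well, and potential density passes that guarantee to the unshaped greedy
policy.

\appendix

\section{Formal Results and Proofs}
\label{app:proofs}

\subsection{Returns from a History}

For $f:H\to\Real$ and a history $h\in H$ with pair $(u,o)$, write
\[
Q_f(h,a)=\sum_{o':\,hao'\in H}\Pr(o'\mid h,a)
\Big[\delta_r\big(u,L(o,a,o')\big)+\gamma f(hao')\Big].
\]
Let $V^\rho(h)$ be the expected discounted machine reward collected from $h$
onward, with actions drawn from $\rho$ and observations from
$\Pr(\cdot\mid\cdot,\cdot)$. It is defined on all of $H$, whether or not $\rho$
reaches $h$, and $|V^\rho|\le\max|\delta_r|/(1-\gamma)$. Splitting off the first
reward gives
\begin{equation}
\label{eq:split}
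V^\rho(h)=\sum_a\rho(a\mid h)\,Q_{V^\rho}(h,a).
\end{equation}
Encoding says that $J(\rho)=\E[V^\rho(h_0)]$, where the law of $h_0=(o_0)$ is the
same for all policies. We regard a potential as a function on $H$ by writing
$\phi(h)=\phi(y(h))$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\gamma=0$, the reference kernel weights only initial histories and $J$ is the
expected first machine reward, which $\pi$ maximizes by definition. So let
$\gamma>0$; then every history in $H$ has positive weight. By structural density
$\T$ is perfect. Histories with the same pair thus have the same next-observation
law, and the reference kernel, their average, equals that law. Hence for every
potential $\phi$ and every $h\in H$,
\begin{equation}
\label{eq:pair}
Q_\phi(h,a)=q^\phi\big(y(h),a\big)+\phi\big(y(h)\big).
\end{equation}

Fix a policy $\rho$, and define in turn
\[
v=V^\rho,\qquad
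\phi(y)=\sup_{h\in H:\,y(h)=y}v(h),\qquad
w=V^{\pi^\phi},\qquad
D=\sup_{h\in H}\big(\phi(h)-w(h)\big),
\]
with $\phi(y)=0$ if no history in $H$ has pair $y$. Both suprema are finite
because $v$ and $w$ are bounded. By construction $v\le\phi\le w+D$ on $H$, so
$Q_v\le Q_\phi\le Q_w+\gamma D$.

Let $h,h'\in H$ have the same pair. By \eqref{eq:pair}, $Q_\phi(h,\cdot)$ and
$Q_\phi(h',\cdot)$ are the same function, and $\pi^\phi(\cdot\mid h')$ is
supported on its maximizers. Applying \eqref{eq:split} to $v$ on the left and to
$w$ on the right,
\[
v(h)\;\le\;\max_a Q_\phi(h,a)
\;=\;\sum_a\pi^\phi(a\mid h')\,Q_\phi(h',a)
\;\le\;w(h')+\gamma D .
\]
The supremum over $h$ gives $\phi(h')-w(h')\le\gamma D$, and the supremum over
$h'$ then gives $D\le\gamma D$. Since $\gamma<1$, we have $D\le0$, so $v\le w$.
Averaging over $h_0$ and then using potential density,
\[
J(\rho)\le J(\pi^\phi)\le J(\pi).\qedhere
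\]
\end{proof}

\end{document}
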